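# Minimax Sample Sizes for the Cost–Accuracy Frontier in Gaussian Cost-Constrained Regression

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Before fixing a budget for collecting predictors, one would like to know how much accuracy each budget can buy. In this article, we study how many observations are needed to estimate the best affordable $R^2$ within $\varepsilon$, at all budgets at once. We consider Gaussian linear models with $p$ predictors, arbitrary coefficients, positive prices, and a known correlation matrix of condition number at most $\kappa$. We take $\varepsilon$ small and $p$ large in terms of $\varepsilon$ and $\kappa$. Let $N_\kappa$ be the largest number of prices lying within a factor $2\kappa$ of one another. For every price list, the minimax sample size is of order $\sqrt p/\varepsilon+N_\kappa/(\varepsilon^2\log p)$ when $\kappa\le1+\varepsilon/8$. It is of order $\sqrt p/\varepsilon+N_\kappa/\varepsilon^2$ once $\kappa-1$ exceeds a sufficiently large constant multiple of $\varepsilon$. The constants are absolute. In the second regime, if the price ratios are bounded, no method improves on the exactly solved sample-average approximation by more than a constant factor.

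**KEYWORDS:** Budget constraint; Explained variance; Minimax lower bound; Nonsmooth functional; 0-1 knapsack problem

## 1. Introduction

In many prediction problems, the predictors have to be paid for. Yu, Fu, and Liu (2022) formulated cost-constrained regression for this situation: find the linear model with the smallest prediction error among those whose predictors fit within a budget. They replaced the population problem by its sample-average approximation (SAA), attacked the latter with a sequence of knapsack problems, and noted that the SAA is consistent under regularity conditions.

The budget itself is often a decision. For example, their diabetes study plots prediction error against budgets from \$0 to \$200, and the plot shows little return beyond \$50. We call the population curve of best attainable accuracy the *cost–accuracy frontier*. With 20 predictors and 181 patients, it can be explored by fitting models. With more predictors than observations, the SAA reports a perfect fit at large budgets. It is natural to ask how far another method could improve on it.

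The literature suggests that the improvement might be large. Without a budget and with known covariance, the explained variance can be estimated from order $\sqrt p/\varepsilon$ observations (Dicker 2014; Verzelen and Gassiat 2018; Kong and Valiant 2018). This is far too few to fit a useful dense model. Kong and Valiant (2018) showed that $o(p)$ observations suffice even for an unknown, well-conditioned covariance. The frontier, however, is a maximum of exponentially many explained variances. For separable nonsmooth functionals of a Gaussian mean, plug-in estimators can be improved by logarithmic factors (Lepski, Nemirovski, and Spokoiny 1999; Cai and Low 2011). Correlation destroys this separability. Within cost-constrained regression, Hyun and Wang (in press) gave nonasymptotic bounds for estimation and selection. Lin, Mirrokni, and Woodruff (2026) proved a conditional computational barrier for equal prices. To our knowledge, existing results place the sample size for the frontier only between the orders $\sqrt p/\varepsilon$ and $p/\varepsilon^2$.

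In this article, we close this gap for every list of positive prices, apart from a window where $\kappa-1$ is of order $\varepsilon$. We assume Gaussian data with known predictor correlations, small $\varepsilon$, and large $p$. Our main result is a lower bound of order $N_\kappa/\varepsilon^2$ for $\kappa$ above that window. It holds at a single budget and for estimators with unlimited computing time. We match it with an estimator that treats sufficiently cheap predictors as already purchased. For nearly independent predictors, we show that this term shrinks by exactly a factor of order $\log p$.

Section 2 sets up the problem, and Section 3 describes the two estimators. Section 4 states the bounds, and Section 5 concludes. Complete proofs follow in the supplementary materials.

## 2. The Cost–Accuracy Frontier

We write $[l]=\{1,\dots,l\}$, $[0]=\emptyset$, and $t_+=\max\{t,0\}$. The Euclidean norm is $\|\cdot\|$, and TV is the total variation distance. The symbols $\lesssim$ and $\asymp$ hide absolute constants. The prices are ordered as $0<c_1\le\dots\le c_p$, and $c(S)=\sum_{j\in S}c_j$.

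### 2.1. The Estimation Problem

The data $(Y,\mathbf X)$ consist of $n$ independent observations from
$$y=x^T\beta^0+e,\qquad x\sim N(0,\Sigma),\qquad e\sim N(0,\sigma^2),$$
where $e$ is independent of $x$. The positive-definite matrix $\Sigma$ is known and has unit diagonal. The parameters $\beta^0\in\mathbb R^p$ and $\sigma^2>0$ are unknown.

Let $Q(S)$ be the population $R^2$ of $y$ on $x_S$. The frontier is
$$V(C)=\max\{Q(S):c(S)\le C\},\qquad C\ge0.$$
Thus the cost-constrained regression model with budget $C$ has prediction error $\operatorname{Var}(y)\{1-V(C)\}$.

**Definition 1.** The minimax sample size $n^*(c,\kappa,\varepsilon)$ is the least $n$ with the following property. For every $\Sigma$ of condition number at most $\kappa$, some estimator $\hat V$ satisfies
$$P\Big(\sup_{C\ge0}|\hat V(C)-V(C)|\le\varepsilon\Big)\ge\frac23\quad\text{for all }\beta^0,\sigma^2.$$

### 2.2. The Role of the Prices

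The prices will enter our bounds only through
$$N_\kappa=\max_{t>0}\ \#\{j:t\le c_j\le2\kappa t\}.$$
Informally, giving up a small fraction $f$ of a model need cost no more than $\kappa f$ in $R^2$. The money saved pays for all predictors that are much cheaper. Hence only predictors of comparable price really compete for the budget.

*Toy example.* If all prices lie between 1 and 50, as in the simulations of Yu, Fu, and Liu (2022), then $N_\kappa\ge p/6$. If $c_j=2^{j/q}$ with $q\ge1$, then $N_\kappa\asymp\min\{p,\ q\log(2\kappa)\}$.

## 3. Motivation and Methodology

Put $\theta=\Sigma^{1/2}\beta^0/\sqrt{\operatorname{Var}(y)}$, so that $\|\theta\|<1$. Let $P_S$ be the orthogonal projection onto the span of the columns of $\Sigma^{1/2}$ indexed by $S$. Then $Q(S)=\|P_S\theta\|^2$. Both estimators use the statistic
$$z=\frac{\Sigma^{-1/2}\mathbf X^TY}{\sqrt n\,\|Y\|},$$
which behaves like $\theta$ plus white noise.

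**Lemma 1.** On a possibly enlarged probability space, $z=\zeta\theta+\xi/\sqrt n$, where $\xi\sim N(0,I_p)$ and $\zeta$ is a random scalar. For any fixed nested orthogonal projections $\Pi_1,\dots,\Pi_p$ of ranks $1,\dots,p$, with probability at least $0.94$,
$$|\zeta-1|\le\frac{10}{\sqrt n},\qquad\max_l|\langle\Pi_l\theta,\xi\rangle|\le10,\qquad\max_l\big|\|\Pi_l\xi\|^2-l\big|\le10\sqrt p.\tag{1}$$

### 3.1. Orthogonal Design Case

When $\Sigma=I_p$, the frontier is the value of a knapsack problem with profits $\theta_j^2$. As in classical knapsack approximation (Ibarra and Kim 1975), we treat large and small profits separately. For the small profits we use the linear relaxation, whose dual involves
$$F(\lambda)=\sum_j(\theta_j^2-\lambda c_j)_+ .$$
Write $(t^2-\tau^2)_+=t^2-h_\tau(t)$, where $h_\tau(t)=\min\{t^2,\tau^2\}$. We estimate a band-limited approximation of $h_\tau$ by deconvolution. Related Fourier estimators appear in Lepski, Nemirovski, and Spokoiny (1999) and Carpentier and Verzelen (2019).

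Fix a real, even Schwartz function $w$ whose Fourier transform $\hat w(t)=\int e^{itu}w(u)\,du$ equals 1 near zero and vanishes outside $[-1,1]$. Set $\omega^2=n\log(p)/20$ and $\eta=p^{-1/10}$. Let $g$ be the function with Fourier transform $\hat w(t/\omega)e^{t^2/(2n)}$.

**Deconvolution Estimator**

**Step 1:** Let $\Lambda=\{l/(p^2c_j):l=0,\dots,p^2,\ j\in[p]\}$. For $\lambda\in\Lambda$, put $\tau_j=\sqrt{\lambda c_j}$ and
$$\hat F(\lambda)=\sum_{\tau_j>\eta}(z_j^2-\tau_j^2)_++\sum_{\tau_j\le\eta}\Big(z_j^2-\frac1n\Big)-\sum_{\tau_j\le\eta}(h_{\tau_j}*g)(z_j).\tag{2}$$

**Step 2:** With $H=\{j:z_j^2>\varepsilon/8\}$, return
$$\hat V_1(C)=\max_{\substack{S\subseteq H\\c(S)\le C}}\Big\{\sum_{j\in S}z_j^2+\min_{\lambda\in\Lambda}\Big[\lambda\{C-c(S)\}+\hat F(\lambda)-\sum_{j\in H}(z_j^2-\lambda c_j)_+\Big]\Big\}.\tag{3}$$

### 3.2. General Case

A natural estimate of $Q(S)$ is $\hat Q(S)=\|P_Sz\|^2-|S|/n$. Maximizing it over all affordable sets would select noise among the many cheap predictors. We prevent this by adding all sufficiently cheap predictors to each candidate before evaluating it. Set
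$$N=\max\{N_\kappa,\lceil p^{1/3}\rceil\},\qquad K=\lfloor2\kappa\rfloor,\qquad J=\lceil\log_2(4/\varepsilon)\rceil,\qquad G=K2^{J-1}.$$

**Completion Estimator**

**Step 1:** Given $S$, obtain $S'$ by deleting its $G$ largest indices, or all of them if $|S|<G$. Let $l_0$ be the largest $l\in\{0,\dots,p\}$ with $c([l])\le c(S')$.

**Step 2:** For $0\le i\le J$, put $l_i=(l_0-iN)_+$ and $S_i=S\cup[l_i]$.

**Step 3:** Return $\hat V_2(C)=\max\{\hat Q(S_J):c(S)\le C\}$.

The completed sets may exceed the budget. The next lemma shows that they gain little by doing so, and that there are few of them.

**Lemma 2.** Suppose that $\Sigma$ has condition number at most $\kappa$ and $(G+1)\log(p+1)\le N$. For $0\le i\le J$:

(a) $Q(S_i)\le V(c(S))+2^{1-i}$ for every $S$.

(b) As $S$ varies, $(l_0,S_0,\dots,S_i)$ takes at most $e^{(i+4)N}$ values. Moreover, $|S_i\setminus[l_i]|\le(i+3)N$.

## 4. Theoretical Properties

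In this section, $\varepsilon_0,a,A_0,A$ are suitable positive absolute constants. We assume the model of Section 2.1 and $0<\varepsilon\le\varepsilon_0$. We say that an estimator of $V(C)$ *fails* if, for some $(\beta^0,\sigma^2)$, its error exceeds $\varepsilon$ with probability greater than $1/3$.

We begin with the main lower bound.

**Theorem 1.** Let $\kappa\ge1+A_0\varepsilon$. There is $d_0(\varepsilon,\kappa)$ such that the following holds for every price list and every integer $d$ with $d_0\le d\le N_\kappa$. For some $\Sigma$ of condition number at most $\kappa$ and some budget $C$, every estimator of $V(C)$ fails when $n\le ad/\varepsilon^2$. This remains true if $\beta^0$ is supported on a known set of at most $d$ predictors.

The proof encodes a system of parity equations in a regression problem. The known matrix $\Sigma$ carries the left-hand sides, and $\beta^0$ carries the right-hand sides. The value $V(C)$ reveals whether the system is solvable, but the data cannot distinguish a solvable system from a random one.

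Bogdanov, Obata, and Trevisan (2002) used such systems for query lower bounds in property testing. The conflict graph that we use comes from Feige et al. (1996). The additional work is to handle unequal prices and regression data while keeping the sharp dependence on $\varepsilon$ and $\kappa$.

For independent predictors, the lower bound is smaller.

**Theorem 2.** Let $\Sigma=I_p$, with any price list.

(a) There is $d_0(\varepsilon)$ such that, for every integer $d$ with $d_0\le d\le N_1$, there is a budget $C$ at which every estimator fails when $n\le ad/(\varepsilon^2\log d)$.

(b) At $C=c([p])$, every estimator fails when $n\le a\sqrt p/\varepsilon$.

Part (b) is the known detection bound (Ingster, Tsybakov, and Verzelen 2010; Verzelen 2012). We include its short proof for completeness. Next, we show that the estimators of Section 3 attain these bounds.

**Theorem 3.** Let $\Sigma$ have condition number at most $\kappa$, and let $p\ge p_0(\varepsilon,\kappa)$. For every price list and all $(\beta^0,\sigma^2)$, each of the following conclusions holds with probability at least $2/3$.

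(a) If $\kappa\le1+\varepsilon/8$ and $n\ge A\{\sqrt p/\varepsilon+N_\kappa/(\varepsilon^2\log p)\}$, then $\sup_C|\hat V_1(C)-V(C)|\le\varepsilon$.

(b) If $n\ge A\{\sqrt p/\varepsilon+N_\kappa/\varepsilon^2\}$, then $\sup_C|\hat V_2(C)-V(C)|\le\varepsilon$.

Together, these results determine the minimax sample size.

**Theorem 4.** For $\kappa\ge1$, $p\ge p_0(\varepsilon,\kappa)$, and every price list,
$$n^*(c,\kappa,\varepsilon)\asymp\begin{cases}\dfrac{\sqrt p}{\varepsilon}+\dfrac{N_\kappa}{\varepsilon^2\log p},&\kappa\le1+\varepsilon/8,\\[3mm]\dfrac{\sqrt p}{\varepsilon}+\dfrac{N_\kappa}{\varepsilon^2},&\kappa\ge1+A_0\varepsilon.\end{cases}$$

Finally, we return to the SAA, which is problem (4) of Yu, Fu, and Liu (2022). Its exact solution gives
$$\hat V_{\rm SAA}(C)=1-\min_{c(\operatorname{supp}\beta)\le C}\|Y-\mathbf X\beta\|^2/\|Y\|^2.$$

**Corollary 1.** If $n\ge Ap/\varepsilon^2$, then $\sup_C|\hat V_{\rm SAA}(C)-V(C)|\le\varepsilon$ with probability at least $2/3$. Conversely, if $\kappa\ge1+A_0\varepsilon$ and $p\ge p_0(\varepsilon,\kappa)$, then
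$$n^*(c,\kappa,\varepsilon)\gtrsim\frac{p}{\varepsilon^2\{1+\log_2(c_p/c_1)\}}.$$

Under these conditions and with bounded price ratios, the SAA is therefore optimal up to a constant, although it does not use $\Sigma$. Imposing a budget raises the sample size needed to estimate the best $R^2$ from order $\sqrt p/\varepsilon$ to order $p/\varepsilon^2$.

## 5. Conclusion

For Gaussian models with known correlations, small $\varepsilon$, and large $p$, the difficulty of learning what a budget buys is governed by the number of similarly priced predictors. Independence saves a logarithmic factor in this term, and correlations of order $\varepsilon$ can remove the saving.

Several limitations remain. In the window $1+\varepsilon/8<\kappa<1+A_0\varepsilon$, our bounds differ by up to a factor $\log p$. The constants have not been optimized. The completion estimator is defined by exhaustive search, and neither estimator exploits sparsity of $\beta^0$. The lower bounds also apply when $\Sigma$ is unknown, but there we match them only in the bounded-ratio setting of Corollary 1.

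## Supplementary Materials: Proofs

Throughout, $\varepsilon$ and $\kappa$ are fixed. Terms $o(1)$ vanish as $d\to\infty$ in the lower bounds and as $p\to\infty$ in the upper bounds, uniformly over price lists.

The lower bounds use the standard two-prior argument. Suppose that, with probability $1-o(1)$, two priors place $V(C)$ in two sets at distance greater than $2\varepsilon$. An estimator that does not fail then gives a test whose two error probabilities sum to at most $2/3+o(1)$. This is impossible if the two marginal laws of the data have TV at most $1/4$.

We also use an identity familiar from detection problems (Verzelen 2012). For $\|\theta\|<1$, consider the centered Gaussian law of $(x,y)$ with $\operatorname{Cov}(x)=I$, $\operatorname{Var}(y)=1$, and $\operatorname{Cov}(x,y)=\theta$. Let $L_\theta$ be its $n$-sample likelihood ratio against $\theta=0$. Then
$$E_0[L_\theta L_{\theta'}]=(1-\langle\theta,\theta'\rangle)^{-n}.\tag{4}$$
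Indeed, for $n=1$, Mehler's formula gives $L_\theta=\sum_j\|\theta\|^jH_j(\theta^Tx/\|\theta\|)H_j(y)$, with orthonormal Hermite polynomials $H_j$. The expectation is therefore $\sum_j\langle\theta,\theta'\rangle^j$. Independence gives (4) for general $n$.

### S1. Proof of Theorem 1

Put $\delta=400\varepsilon$ and $D=288$. Take $\varepsilon_0$ small enough that $4\delta D\le1/16$.

**Step 1: Prices and budget.** We distinguish two cases.

- Case I: $\kappa\le10^5$. Put $r=2$ and $\gamma=0$.
- Case II: $\kappa>10^5$. Put $r=\sqrt\kappa$ and $\gamma=32r$.

In either case, an interval $[t,2\kappa t]$ is covered by 18 intervals with endpoint ratio $r$. After a change of currency, at least $d/18$ prices lie in $[1,r]$.

Let $k$ be the largest multiple of 24 with $8k\le d/18$. Choose $8k$ of these predictors, sort them by price, and divide them into $k$ consecutive blocks of eight. All other predictors will be independent of one another, of the chosen predictors, and of $y$. They can be ignored.

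Let $c_i^-$ and $c_i^+$ be the lowest and highest price in block $i$. Set $C=\sum_ic_i^+$, so that any choice of one predictor per block is affordable. By telescoping, $C\le\sum_ic_i^-+r$.

Give each predictor in block $i$ the weight $a_i=c_i^-$ in Case I and $a_i=1$ in Case II. Thus $1\le a_i\le2$. Let $W=\sum_{i=1}^ka_i$. For a set $S$, let $a(S)$ be its total weight and $q(S)$ the number of blocks it misses. Define
$$t(S)=a(S)\ \text{ in Case I},\qquad t(S)=a(S)-rq(S)\ \text{ in Case II}.$$
Every affordable $S$ satisfies
$$t(S)\le W+r.\tag{5}$$
In Case I, this follows from $a(S)\le c(S)\le C$. In Case II,
$$c(S)\ge\sum_{i\text{ met by }S}c_i^-+|S|-\{k-q(S)\}.$$
Hence $|S|-k+q(S)\le r+rq(S)$, which implies (5).

**Step 2: Two laws on signs.** Take three independent, uniformly random partitions of $[k]$ into cells of size 24. There are $k/8$ cells in total, and each $i\in[k]$ lies in three of them.

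Fix $T\subseteq[k]$ with $|T|=s\le k/2$. If every cell of one partition meets $T$ in an even number of points, then $T$ has a perfect matching whose pairs lie within cells. There are at most $s^{s/2}$ perfect matchings. Each has this property with probability at most $(48/k)^{s/2}$. The expected number of $s$-sets that meet all cells of all three partitions evenly is thus at most
$$(ek/s)^s(48s/k)^{3s/2}=\big(e\,48^{3/2}\sqrt{s/k}\big)^s.$$
This is at most $3^{-s}$ for $s\le m:=\lfloor k/(9e^248^3)\rfloor$. Since $\sum_{s\ge1}3^{-s}<1$, we can fix partitions for which no nonempty set of size at most $m$ meets every cell evenly.

Attach a $\pm1$ variable to each cell. For $\chi\in\{\pm1\}^k$, equation $i$ requires the product of the variables of the three cells containing $i$ to equal $\chi_i$. Define two laws for $\chi$:

- Under $\pi_0$, the vector $\chi$ is uniform.
- Under $\pi_1$, the cell variables are uniform and $\chi$ is chosen so that all equations hold.

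By the choice of partitions, every product of between 1 and $m$ distinct coordinates of $\chi$ has mean zero under $\pi_1$. So the two laws have the same moments up to degree $m$.

Under $\pi_0$, Hoeffding's inequality shows that some assignment satisfies more than $3k/4$ equations with probability at most $2^{k/8}e^{-k/8}=o(1)$.

**Step 3: The regression model.** Label the predictors of block $i$ by $(i,\alpha)$, where $\alpha\in\{\pm1\}^3$ assigns values to the three variables of equation $i$. Join two labels by an edge if they give different values to a common variable. The degree is at most $3\cdot24\cdot4=D$. Let $B$ be the adjacency matrix.

For $u\in\mathbb R^{8k}$, let $u_{i+}$ be the sum over block $i$, and let $\bar u=k^{-1}\sum_iu_{i+}$. Define a symmetric matrix $\Gamma$ and a vector $b^\chi$ by
$$u^T\Gamma u=u^T(I+4\delta B)u+\gamma\sum_i(u_{i+}-\bar u)^2,\qquad b^\chi_{i,\alpha}=\sqrt{a_i}\,(1+\delta\chi_i\alpha_1\alpha_2\alpha_3).$$
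The eigenvalues of $\Gamma$ lie in $[1-4\delta D,\ 1+4\delta D+8\gamma]$. Its condition number is at most $1+9\delta D$ in Case I and at most $275r$ in Case II. With $A_0=3600D$, it is at most $\kappa$ in both cases.

Let $(x,y)$ be centered Gaussian with
$$\operatorname{Cov}(x)=\Gamma,\qquad\operatorname{Var}(y)=1,\qquad\operatorname{Cov}(x,y)=b^\chi/\sqrt{80k}.$$
The entries of $b^\chi$ lie in $[0.9,1.5]$, and $\|\Gamma^{-1}\|\le16/15$. The total $R^2$ is therefore at most $1/4$, so this is a valid linear model.

The diagonal of $\Gamma$ is constant. Standardizing the predictors and adjoining the ignored ones thus gives a correlation matrix $\Sigma$ with the same condition number, and does not change $Q$. Writing $b=b^\chi$, we have
$$80k\,Q(S)=\max_{\operatorname{supp}u\subseteq S}\{2b^Tu-u^T\Gamma u\}.\tag{6}$$

**Step 4: Separation.** Suppose first that the equations have a solution. Let $S$ contain the label in each block that agrees with it. Then $S$ is affordable and spans no edge. In (6), take $u$ equal to $b$ on $S$ and zero elsewhere. The term with $\gamma$ vanishes in both cases, so
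$$80k\,V(C)\ge(1+\delta)^2W.\tag{7}$$

Suppose instead that no assignment satisfies more than $3k/4$ equations. We claim that
$$80k\,V(C)\le(1+\delta)^2W+2r-\delta k/2.\tag{8}$$
Let $S$ be affordable. Suppose it spans $E$ edges and contains $f$ labels of the wrong parity, meaning $\alpha_1\alpha_2\alpha_3\ne\chi_i$.

Delete those $f$ labels and one endpoint of each edge. The remaining labels lie in distinct blocks, and a single assignment satisfies all their equations. They therefore miss at least $k/4$ blocks. Since $1\le a_i\le2$,
$$2(f+E)\ge a(S)-W+k/4\ge t(S)-W+k/4.\tag{9}$$

For symmetric $M$ with $\|M\|\le1/2$, we have $(I+M)^{-1}\preceq I-M+2M^2$. Also, $b_S^TB_{SS}b_S\ge1.62E$ and $\|B_{SS}b_S\|^2\le4.5DE$. Using $4\delta D\le1/16$, we obtain
$$b_S^T(I+4\delta B_{SS})^{-1}b_S\le\|b_S\|^2-4\delta E\le(1+\delta)^2a(S)-4\delta(f+E).\tag{10}$$

Let $u$ attain the maximum in (6). In Case II, if $\bar u<1/4$, that maximum is at most
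$$k/2+2\delta\sqrt{8k}\,\|u\|-\|u\|^2/2\le k/2+16\delta^2k\le k,$$
which is below the right side of (8). If $\bar u\ge1/4$ in Case II, the missed blocks contribute at least $\gamma q(S)/16\ge(1+\delta)^2rq(S)$ to the term with $\gamma$. In this situation, and always in Case I, (10) gives
$$80k\,Q(S)\le(1+\delta)^2t(S)-4\delta(f+E).$$
By (9), the right side is at most $(1+\delta^2)t(S)+2\delta W-\delta k/2$. Now (5) proves (8).

The bounds on $V(C)$ in (7) and (8) differ by $\delta/160-o(1)=2.5\varepsilon-o(1)$.

**Step 5: Indistinguishability.** Put $\tilde x=\Gamma^{-1/2}x$. Let $\bar b$ have entries $\bar b_{i,\alpha}=\sqrt{a_i}$. Then $\operatorname{Cov}(\tilde x,y)=\bar\theta+\theta_\chi$, where
$$\bar\theta=\frac{\Gamma^{-1/2}\bar b}{\sqrt{80k}},\qquad\theta_\chi=\frac{\Gamma^{-1/2}(b^\chi-\bar b)}{\sqrt{80k}}.$$
We have $\|\bar\theta\|^2\le1/4$ and $\|\theta_\chi\|^2\le\delta^2/4$.

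The permutation $(i,\alpha)\mapsto(i,-\alpha)$ preserves $\Gamma$, fixes $\bar b$, and negates $b^\chi-\bar b$. Hence $\bar\theta\perp\theta_\chi$. It follows that
$$\tilde y=(y-\bar\theta^T\tilde x)/(1-\|\bar\theta\|^2)^{1/2}$$
has variance 1. Its covariance with $\tilde x$ is $\vartheta_\chi=\theta_\chi/(1-\|\bar\theta\|^2)^{1/2}$. This vector is linear in $\chi$ and satisfies $\|\vartheta_\chi\|^2\le\rho:=\delta^2/3$.

The map $(x,y)\mapsto(\tilde x,\tilde y)$ is invertible and does not depend on $\chi$. With $\nu=\pi_1-\pi_0$, the Cauchy–Schwarz inequality and (4) give
$$4\,\mathrm{TV}^2\le\sum_{j\ge0}\binom{n+j-1}{j}\iint\langle\vartheta_\chi,\vartheta_{\chi'}\rangle^j\,d\nu(\chi)\,d\nu(\chi').$$
By Step 2, the terms with $j\le m$ vanish. Therefore
$$\mathrm{TV}^2\le\sum_{j>m}\binom{n+j-1}{j}\rho^j\le2^{-m}(1-2\rho)^{-n}\le2^{-m}e^{2n\delta^2}.$$
This is $o(1)$ when $n\le m/(4\delta^2)$. Since $m\asymp d$ for large $d$, the two-prior argument completes the proof. ∎

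### S2. Proof of Theorem 2

**(a)** We use the classical construction of two characteristic functions that agree on an interval (Feller 1971, chap. XV).

Let $Z^{(0)}$ have density $f(u)\propto\{\sin(u/4)/u\}^4$. Its characteristic function $\varphi_0$ is proportional to the fourfold convolution of the indicator of $[-1/4,1/4]$. It is thus nonnegative and vanishes outside $(-1,1)$.

Define $Z^{(1)}$ by $P(Z^{(1)}=\pi l)=\pi f(\pi l)$ for $l\in\mathbb Z$. By Poisson summation, this is a probability law with characteristic function $\varphi_1(t)=\sum_l\varphi_0(t+2l)$.

So $\varphi_1=\varphi_0$ on $[-1,1]$, and $\varphi_1\ge\varphi_0$ everywhere. Both laws are symmetric and have the same finite variance $v$. Moreover,
$$\Delta_0:=E|Z^{(0)}|-E|Z^{(1)}|=\frac2\pi\int_0^\infty\frac{\varphi_1(t)-\varphi_0(t)}{t^2}\,dt>0.$$

After a change of currency, choose $d$ predictors with prices in $[1,2]$. Let $W$ be their total price. Put $\delta=18\varepsilon/\Delta_0$, $C=(1/2+\delta^2)W$, and $\sigma^2=1$. Under prior $i\in\{0,1\}$, the chosen predictors have coefficients
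$$\beta_j^0=\sqrt{c_j/W}\,(1+\delta Z_j),$$
where the $Z_j$ are independent copies of $Z^{(i)}$. All other coefficients are zero.

*Separation.* The weights $c_j/W$ sum to 1 and are at most $2/d$, so the weak law of large numbers applies. Under both priors, $\operatorname{Var}(y)\to2+\delta^2v$ in probability.

Under prior 0, the set $\{j:Z_j>0\}$ is affordable with probability $1-o(1)$. Hence
$$\operatorname{Var}(y)V(C)\ge\tfrac12+\delta E|Z^{(0)}|-o_P(1).$$
Under prior 1, expanding the square and bounding $Z_j$ by $(Z_j)_+$ gives
$$\operatorname{Var}(y)V(C)\le\tfrac12+\delta^2+\delta E|Z^{(1)}|+\delta^2v+o_P(1).$$
For small $\varepsilon_0$, the values of $V(C)$ are separated by at least $\delta\Delta_0/6-o_P(1)=3\varepsilon-o_P(1)$.

*Indistinguishability.* Put $s^2=8\log d$. By Fourier inversion, the densities of $Z^{(0)}+N(0,s^2)$ and $Z^{(1)}+N(0,s^2)$ differ pointwise by at most
$$\pi^{-1}\int_1^\infty e^{-s^2t^2/2}\,dt\le d^{-4}.$$
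Integrate this bound over $[-d,d]$ and use Chebyshev's inequality outside. The TV between the two laws is at most $d^{-3}+(v+s^2)/d^2=o(1/d)$. More noise can only reduce it.

It suffices to take $n=\lfloor d/(32\delta^2\log d)\rfloor$. With probability $1-o(1)$, all $d$ chosen columns satisfy $\|\mathbf X_j\|^2\le2n$. Condition on such an $\mathbf X$, and switch the coefficients from prior 0 to prior 1 one at a time.

Given the other coefficients, a sufficient statistic for $Z_j$ is $Z_j$ plus Gaussian noise of variance $W/(c_j\delta^2\|\mathbf X_j\|^2)\ge s^2$. Each switch therefore changes the law of $Y$ by $o(1/d)$ in TV. The total change is $o(1)$, which proves (a).

**(b)** Compare $\theta=0$ with $\theta$ uniform on $\{\pm\sqrt{3\varepsilon/p}\}^p$, taking $\operatorname{Var}(y)=1$. The values of $V(C)$ are $0$ and $3\varepsilon$.

Let $U$ be $p^{-1/2}$ times a sum of $p$ independent uniform signs, and put $t=6n\varepsilon/\sqrt p$. By (4),
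$$4\,\mathrm{TV}^2\le Ee^{t|U|}-1\le tE\big[|U|e^{t|U|}\big]\le t\sqrt2\,e^{t^2}.$$
For $t\le0.05$, this gives $\mathrm{TV}<1/4$. ∎

### S3. Proofs of Lemmas 1 and 2

**Lemma 1.** By scale invariance, assume $\operatorname{Var}(y)=1$. The vector $\Sigma^{-1/2}x-\theta y$ is independent of $y$ and has covariance $I-\theta\theta^T$. Thus $z=(\|Y\|\theta+\xi')/\sqrt n$, where $\xi'\sim N(0,I-\theta\theta^T)$.

Take an independent $g_0\sim N(0,1)$. Put $\xi=\xi'+g_0\theta$ and $\zeta=(\|Y\|-g_0)/\sqrt n$. Then $\xi\sim N(0,I)$, $z=\zeta\theta+\xi/\sqrt n$, and
$$E(\zeta-1)^2\le E(\|Y\|^2/n-1)^2+1/n=3/n.$$
The two sequences in (1) are partial sums of independent centered variables, with total variances at most $1$ and $2p$. By the Markov and Kolmogorov inequalities, the three failure probabilities are at most $0.03$, $0.01$, and $0.02$. ∎

**Lemma 2.** Since $N\ge N_\kappa$, we have $c_{j+N}\ge Kc_j$ whenever $j+N\le p$. Also, $K\ge\max\{2,\kappa\}$. Hence $c([l])\ge Kc([(l-N)_+])$ for all $l$, and
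$$c([l_i])\le K^{-i}c(S').\tag{11}$$

(a) The claim is trivial if $i=0$ or $S'=\emptyset$. Otherwise, put $s=K2^{i-1}\le\min\{G,K^i\}$ and assume $\operatorname{Var}(y)=1$. Let $u$ be the population regression vector on $S_i$. Then $u^T\Sigma u\le1$, so $\|u\|^2\le1/\lambda_{\min}(\Sigma)$.

List $S$ in decreasing order of index and cut it into consecutive groups of size $s$, the last possibly incomplete. From each complete group, select an index with the smallest $|u_j|$. Call the selected set $T$. Then $\|u_T\|^2\le\|u\|^2/s$.

Each selected predictor costs at least $1/s$ times the total price of the next group. Therefore $c(T)\ge c(S')/s\ge c([l_i])$ by (11). It follows that $c(S_i\setminus T)\le c(S)$.

Setting $u_T$ to zero increases the prediction error by $u_T^T\Sigma_{TT}u_T\le\kappa/s\le2^{1-i}$. This proves (a).

(b) There are at most $(p+1)^{G+1}\le e^N$ choices of $l_0$ and $S\setminus S'$. If $l_0=p$, then $S'\setminus[l_0]$ is empty. Otherwise, put $t=c_{l_0+1}$. Geometric growth of the prices gives
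$$c(S')<c([l_0+1])\le2Nt.$$
Thus $S'\setminus[l_0]$ has at most $2N$ elements. The number of choices for it is at most
$$e^{2N}\prod_{j>l_0}(1+e^{-c_j/t})\le\exp\Big(2N+N\sum_{q\ge0}e^{-2^q}\Big)\le e^{3N}.$$
Finally, there are at most $2^{iN}$ choices of $S\cap([l_0]\setminus[l_i])$. These data determine $(l_0,S_0,\dots,S_i)$, which proves the count. Also, $|S_i\setminus[l_i]|\le iN+2N+G\le(i+3)N$. ∎

### S4. Proof of Theorem 3(a)

**Reduction to a knapsack problem.** The eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$. With $b=\Sigma^{1/2}\theta$, we have $Q(S)=b_S^T\Sigma_{SS}^{-1}b_S$ and $\|b-\theta\|\le\sqrt\kappa-1$. Each of $Q(S)$ and $\|\theta_S\|^2$ is therefore within $\kappa-1$ of $\|b_S\|^2$. So $V$ is within $\varepsilon/4$ of
$$V_0(C)=\max_{c(S)\le C}\|\theta_S\|^2.$$

We next show that $\max_{\lambda\in\Lambda}|\hat F(\lambda)-F(\lambda)|\le\varepsilon/4$ with probability at least $0.94-o(1)$. We work on the event (1) for the coordinate projections onto $[l]$, and treat the three sums in (2) in turn.

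**The first sum.** Since $n\ge\sqrt p$, with probability $1-o(1)$ on this event we have $\max_j|z_j-\theta_j|\le p^{-1/5}$. Let $H_0=\{j:|\theta_j|\ge\eta/2\}$. Then
$$\sum_{j\in H_0}|z_j^2-\theta_j^2|\le3p^{-1/5}\sum_{j\in H_0}|\theta_j|\le6p^{-1/5}/\eta=o(1).\tag{12}$$
Only indices in $H_0$ contribute to the first sum or to its population counterpart. Its error is thus $o(1)$.

**The second sum.** The set $\{j:\tau_j\le\eta\}$ has the form $[l]$. By (1), the second sum is within $70/\sqrt n+10\sqrt p/n\le10\varepsilon/A+o(1)$ of $\sum_{j\le l}\theta_j^2$.

**Fluctuation of the third sum.** Call this sum $\Phi_\lambda(z)$. It vanishes for $\lambda=0$, as does its population counterpart, so assume $\lambda>0$. Each interval $[t,2t]$ contains at most $N_1$ of the values $\tau_j^2$. Summing over dyadic intervals gives
$$\sum_{\tau_j\le\eta}\tau_j^2\le2N_1\eta^2,\qquad\sum_{\tau_j\le N_1^{-1/2}}\tau_j\lesssim N_1^{1/2},\qquad\sum_{\tau_j>N_1^{-1/2}}\tau_j^{-1}\lesssim N_1^{3/2}.\tag{13}$$

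Apply the inequality $\|f\|_{L^1}\lesssim\|\hat f\|_{L^2}+\|\hat f'\|_{L^2}$ to $f(u)=g(u/\omega)/\omega$. It gives $\|g\|_{L^1}\lesssim p^{1/40}\log p$, so $\|g\|_{L^1}\le p^{1/30}$ for large $p$.

The function $h_\tau$ is $2\tau$-Lipschitz. By (13) and $N_1\le n\log p$, the Lipschitz constant of $\Phi_\lambda$ is at most
$$3\sqrt{N_1}\,\eta\,p^{1/30}\le3p^{-1/15}\sqrt{n\log p}.$$
Replacing $z$ by $\theta+\xi/\sqrt n$ therefore changes $\Phi_\lambda$ by $o(1)$.

By Gaussian concentration, $\Phi_\lambda(\theta+\xi/\sqrt n)$ deviates from its mean by more than $p^{-1/20}$ with probability at most $2\exp\{-p^{1/30}/(18\log p)\}$. Since $|\Lambda|\le2p^3$, a union bound shows that all these deviations are $o(1)$ with probability $1-o(1)$.

**Bias of the third sum.** By the definition of $g$, the mean is $\sum_{\tau_j\le\eta}(h_{\tau_j}*w_\omega)(\theta_j)$, where $w_\omega(u)=\omega w(\omega u)$. We claim that
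$$|(h_\tau*w_\omega)(t)-h_\tau(t)|\lesssim\min\Big\{\frac\tau\omega,\ \frac{t^2+\omega^{-2}}{\tau\omega}\Big\}.\tag{14}$$
The first bound follows from the Lipschitz property. It implies the second when $|t|\ge\tau/2$.

Now let $|t|<\tau/2$. Convolution with $w_\omega$ preserves polynomials, because $\hat w=1$ near zero. The difference $h_\tau(t-u)-(t-u)^2$ vanishes for $|u|\le\tau/2$, and is at most $4u^2$ in absolute value otherwise. The error is thus at most $8\tau^{-1}\int|u|^3|w_\omega(u)|\,du\lesssim1/(\tau\omega^3)$. This proves (14).

Use the first bound in (14) when $\tau_j\le N_1^{-1/2}$, and the second otherwise. By (13) and $\|\theta\|\le1$, the total bias is
$$\lesssim\frac{\sqrt{N_1}}{\omega}+\Big(\frac{\sqrt{N_1}}{\omega}\Big)^3\lesssim\frac{\varepsilon}{\sqrt A}.$$
For large $A$ and $p$, we conclude that $\max_{\lambda\in\Lambda}|\hat F(\lambda)-F(\lambda)|\le\varepsilon/4$.

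**From $F$ to the frontier.** For large $p$, we have $H\subseteq H_0$ and $\max_{j\notin H}\theta_j^2\le\varepsilon/8+o(1)$. Keep $H$ fixed, and replace $z$ by $\theta$ and $\hat F$ by $F$ in (3). By (12), the value changes by at most $\varepsilon/4+o(1)$. The inner minimum becomes
$$\min_{\lambda\in\Lambda}\Big[\lambda\{C-c(S)\}+\sum_{j\notin H}(\theta_j^2-\lambda c_j)_+\Big].$$
Rounding any $\lambda\ge0$ down to $\Lambda$ raises each summand by at most $p^{-2}$. Hence this minimum is within $1/p$ of the minimum over all $\lambda\ge0$.

By linear programming duality, the latter is the value of the fractional knapsack problem on $H^c$ with capacity $C-c(S)$. Some optimal solution has at most one fractional item. The fractional value therefore exceeds the integer value by at most $\varepsilon/8+o(1)$.

Maximizing over $S\subseteq H$ gives $\sup_C|\hat V_1(C)-V_0(C)|\le3\varepsilon/8+o(1)$. Together with $|V-V_0|\le\varepsilon/4$, this completes the proof. ∎

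### S5. Proof of Theorem 3(b)

For large $p$, Lemma 2 applies and $n\ge A\max\{\sqrt p/\varepsilon,\ N/\varepsilon^2\}$. By Lemma 1, for every set $T$,
$$\hat Q(T)=\zeta^2Q(T)+2\zeta L(T)+M(T),$$
where
$$L(T)=\frac{\langle P_T\theta,\xi\rangle}{\sqrt n},\qquad M(T)=\frac{\|P_T\xi\|^2-|T|}{n}.$$
We work on the event (1) with $\Pi_l=P_{[l]}$.

**The quadratic term.** The variable $n\{M(S_J)-M([l_J])\}$ is a centered chi-squared variable with at most $(J+3)N$ degrees of freedom. We use the bound $P(|\chi_q^2-q|>2\sqrt{qt}+2t)\le2e^{-t}$ of Laurent and Massart (2000), with $t=2(J+4)N$. By Lemma 2(b) and a union bound, outside an event of probability $o(1)$,
$$|M(S_J)|\lesssim(\sqrt p+JN)/n\quad\text{for all }S.$$

**The linear term.** Since $S_{i-1}\supseteq S_i$, the variable $L(S_{i-1})-L(S_i)$ is centered Gaussian with variance $d_i/n$, where $d_i=Q(S_{i-1})-Q(S_i)$. Apply Lemma 2(b) again. Outside an event of probability at most $\sum_{i\ge0}2e^{-(i+4)N}=o(1)$, all $S$ and $1\le i\le J$ satisfy
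$$|L(S_0)|\le4\sqrt{N/n},\qquad|L(S_{i-1})-L(S_i)|\le2\sqrt{(i+4)Nd_i/n}.$$

**Conclusion.** None of these events depends on the budget. Fix $C$ and an affordable $S$, and put $\Delta=\{V(C)-Q(S_J)\}_+$. Lemma 2(a) gives $d_i\le\Delta+2^{2-i}$. Summing the increments yields
$$|L(S_J)|\lesssim\sqrt{N/n}\,\big(1+J^{3/2}\sqrt\Delta\big).$$
By the arithmetic–geometric mean inequality, for an absolute constant $A'$,
$$|\hat Q(S_J)-Q(S_J)|\le\Delta+A'\Big(\sqrt{\frac Nn}+\frac{J^3N}{n}+\frac{\sqrt p}{n}\Big)\le\Delta+\frac\varepsilon2.$$
The last step holds for large $A$, because $J^3\varepsilon$ is bounded.

Since $2^{1-J}\le\varepsilon/2$, every affordable $S$ satisfies
$$\hat Q(S_J)\le\max\{Q(S_J),V(C)\}+\varepsilon/2\le V(C)+\varepsilon.$$
For an optimal $S$, we have $Q(S_J)\ge V(C)$ and $\Delta=0$. Hence $\hat Q(S_J)\ge V(C)-\varepsilon/2$. ∎

### S6. Proofs of Theorem 4 and Corollary 1

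The upper bounds in Theorem 4 follow from Theorem 3. Theorem 2(b) gives $n^*\gtrsim\sqrt p/\varepsilon$, which suffices when $N_\kappa\le\varepsilon\sqrt p$.

Otherwise $N_\kappa$ is large, because $p$ is large. In the second regime, apply Theorem 1 with $d=N_\kappa$. In the first regime, $N_\kappa\le2N_1$. Apply Theorem 2(a) with $d=N_1$ and use $\log d\le\log p$. This proves Theorem 4.

The lower bound in Corollary 1 follows from $N_\kappa\ge p/\{1+\log_2(c_p/c_1)\}$.

For the upper bound, let $n\ge p+1$. The singular values of an $n\times(p+1)$ standard Gaussian matrix lie within $\sqrt{p+1}+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek 2001). Take $t=2$ and $n\ge Ap/\varepsilon^2$.

With probability at least $2/3$, every linear combination of $(x,y)$ then has empirical second moment within a factor $1\pm\varepsilon/3$ of its variance. Apply this to $y$ and to every $y-x^T\beta$. For all $C$, we obtain
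$$|\hat V_{\rm SAA}(C)-V(C)|\le\frac{2\varepsilon/3}{1-\varepsilon/3}\le\varepsilon.\qquad∎$$

## References

Bogdanov, A., Obata, K., and Trevisan, L. (2002), "A Lower Bound for Testing 3-Colorability in Bounded-Degree Graphs," in *Proceedings of the 43rd IEEE Symposium on Foundations of Computer Science*, 93–102.

Cai, T. T., and Low, M. G. (2011), "Testing Composite Hypotheses, Hermite Polynomials and Optimal Estimation of a Nonsmooth Functional," *The Annals of Statistics*, 39, 1012–1041.

Carpentier, A., and Verzelen, N. (2019), "Adaptive Estimation of the Sparsity in the Gaussian Vector Model," *The Annals of Statistics*, 47, 93–126.

Davidson, K. R., and Szarek, S. J. (2001), "Local Operator Theory, Random Matrices and Banach Spaces," in *Handbook of the Geometry of Banach Spaces* (vol. 1), 317–366.

Dicker, L. H. (2014), "Variance Estimation in High-Dimensional Linear Models," *Biometrika*, 101, 269–284.

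Feige, U., Goldwasser, S., Lovász, L., Safra, S., and Szegedy, M. (1996), "Interactive Proofs and the Hardness of Approximating Cliques," *Journal of the ACM*, 43, 268–292.

Feller, W. (1971), *An Introduction to Probability Theory and Its Applications* (vol. 2, 2nd ed.), New York: Wiley.

Hyun, H. J., and Wang, X. (in press), "Fast Cost-Constrained High Dimensional Regression," *Statistica Sinica*, DOI: 10.5705/ss.202024.0331.

Ibarra, O. H., and Kim, C. E. (1975), "Fast Approximation Algorithms for the Knapsack and Sum of Subset Problems," *Journal of the ACM*, 22, 463–468.

Ingster, Y. I., Tsybakov, A. B., and Verzelen, N. (2010), "Detection Boundary in Sparse Regression," *Electronic Journal of Statistics*, 4, 1476–1526.

Kong, W., and Valiant, G. (2018), "Estimating Learnability in the Sublinear Data Regime," in *Advances in Neural Information Processing Systems* (vol. 31).

Laurent, B., and Massart, P. (2000), "Adaptive Estimation of a Quadratic Functional by Model Selection," *The Annals of Statistics*, 28, 1302–1338.

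Lepski, O., Nemirovski, A., and Spokoiny, V. (1999), "On Estimation of the $L_r$ Norm of a Regression Function," *Probability Theory and Related Fields*, 113, 221–253.

Lin, H., Mirrokni, V., and Woodruff, D. P. (2026), "The Condition-Number Barrier in Sparse Least Squares," arXiv:2608.02588.

Verzelen, N. (2012), "Minimax Risks for Sparse Regressions: Ultra-High Dimensional Phenomenons," *Electronic Journal of Statistics*, 6, 38–90.

Verzelen, N., and Gassiat, E. (2018), "Adaptive Estimation of High-Dimensional Signal-to-Noise Ratios," *Bernoulli*, 24, 3683–3710.

Yu, G., Fu, H., and Liu, Y. (2022), "High-Dimensional Cost-constrained Regression Via Nonconvex Optimization," *Technometrics*, 64, 52–64.
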